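# A Square-Root Threshold for Minimum Inference of Mealy Machines from Random Experiments

Claude

*Autonomous unpublished manuscript*

An arbitrary binary Mealy machine is run on $m$ words drawn independently and uniformly from the $N=2^k$ words of length $k$, and all its outputs are recorded. Seeing every word takes about $N\ln N$ runs. We show that the complexity of finding a smallest machine consistent with the record changes at half this number, when about $\sqrt N$ words remain unseen. Let $m=(c+o(1))N\ln N$. If $c>1/2$, an algorithm polynomial in $N$ succeeds with high probability for every target. If $0<c<1/2$, no such algorithm exists unless $NP=RP$.

## 1. Introduction

This paper asks how many random experiments on an unknown machine are needed before a smallest explanation of their outcomes can be found efficiently. For unrestricted data, finding a smallest consistent automaton is $NP$-hard (Gold, 1978), even approximately (Pitt and Warmuth, 1993). Two classical results concern data that are complete or nearly so. Write $N=2^k$.

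**Theorem 1** (Trakhtenbrot and Barzdin, 1973). *Given the outputs for all binary strings of length at most $k$, a smallest consistent machine can be found in time polynomial in $N$.*

**Theorem 2** (Angluin, 1978). *The problem is still solvable in polynomial time if $O(\log N)$ of these outputs are withheld. For each $\epsilon>0$, it is $NP$-hard if up to $N^\epsilon$ may be withheld.*

In Theorem 2 an adversary chooses both the outputs and the strings to withhold. We leave the outputs to the adversary, but let the missing strings be those that random experiments have not yet reached. An experiment applies a random word of length $k$ and records the output after every letter. After $cN\ln N$ experiments about $N^{1-c}$ words are unseen. Thus Theorem 1 applies for $c>1$, while for every $c<1$ the number of omissions is in the hard range of Theorem 2.

We show that the boundary is at $c=1/2$. Section 3 gives a polynomial time algorithm which, for every target, tolerates $o(\sqrt N/\log N)$ random omissions with high probability. It checks the minimality of its answer and never returns a wrong one. Section 4 shows that no polynomial time algorithm succeeds for every target when $0<c<1/2$, unless $NP=RP$. Under the randomized exponential time hypothesis, the two results place the boundary within $O(N\ln\ln N)$ experiments of $\frac12N\ln N$.

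Vázquez de Parga, García, and López (2016) and Zhang (2020) extend Theorem 1 to samples satisfying weaker completeness conditions. Dumitru, Yoshinaka, and Shinohara (2026) prove worst-case hardness for binary prefix-closed samples, and Kristensen and Miltersen (2006) do so for decision diagrams given by partial truth tables. The positive results of Lang (1992, experimental), Freund et al. (1997), and Cheng (2026) take the target's transitions or outputs to be random, and aim at prediction. Here the target is arbitrary and the minimum is exact. Random omissions with an arbitrary target were studied for membership queries by Angluin and Slonim (1994).

## 2. Definitions

Let $U=\{0,1\}$, let $\Lambda$ be the empty string, and let $U_1^k$ be the set of strings of lengths $1$ through $k$. The base of $\log$ is two. Throughout, $N=2^k$ with $k\ge2$, and "polynomial time" for an inference algorithm means polynomial in $N$.

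A *machine* is a deterministic Mealy machine with input and output alphabet $U$. Its *size* is its number of states. The *output* of a state on a nonempty string is the last symbol emitted when the string is read from that state.

A *target* is any function $f:U_1^k\to U$. Every target is the behavior of some machine. For $H\subseteq U^k$, the *sample* $S(f,H)$ lists the value of $f$ on each nonempty prefix of each word in $U^k-H$. The other members of $U_1^k$ are *omitted*. A machine *agrees with* the sample if its initial state has all the listed outputs. A *completion* of the sample is a function $g:U_1^k\to U$ that has all the listed values.

We draw $m$ words from $U^k$ independently and uniformly, and let $H$ be the set of words never drawn. The target is fixed before the draws. Put $p=(1-1/N)^m$. For every $A\subseteq U^k$,

$$\Pr[A\subseteq H]\le p^{|A|},\tag{1}$$

$$\Pr[A\cap H=\emptyset]\le(1-p)^{|A|}.\tag{2}$$

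The first holds because $1-|A|/N\le(1-1/N)^{|A|}$. The second holds because the occupancy numbers in a balls-and-bins experiment are negatively associated (Dubhashi and Ranjan, 1998). We have $p\le e^{-m/N}$, and $p=(1-o(1))e^{-m/N}$ when $m\le N\ln N$.

We write $\tau(G)$ for the least size of a vertex cover of a graph $G$. Deciding whether $\tau(G)\le\tau_0$ is $NP$-complete (Karp, 1972). The *randomized exponential time hypothesis* says that, for some $\eta>0$, no bounded-error algorithm decides 3-satisfiability with $n$ variables in time $O(2^{\eta n})$. It implies that no such algorithm decides vertex cover in time $2^{o(n)}$ on graphs with at most $n$ vertices and $n$ edges (Impagliazzo, Paturi, and Zane, 2001).

## 3. Inference Above the Threshold

**Theorem 3.** *There is a deterministic polynomial time algorithm which, given $S(f,H)$, either outputs a smallest machine that agrees with it or reports failure. For every target $f$ and every $m$, the probability of failure is at most $Ck^2Np^2$, where $C$ is an absolute constant.*

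The algorithm cannot recover the omitted values, since $f$ is arbitrary. Instead it finds a completion that is best possible at every depth simultaneously. Two of its ingredients are classical: pairwise incompatible states give a lower bound (Paull and Unger, 1959), and a vertex whose neighborhood is a clique is a safe choice in a clique cover (Gavril, 1972).

*Proof of Theorem 3.* Let $1\le h\le k$. A *pattern* of height $h$ is a partial function from $U_1^h$ to $U$. It is *full* if it is total. Two patterns of the same height are *compatible* if they agree wherever both are defined. The *children* of a full pattern $x$ of height $h\ge2$ are the patterns $x_\sigma(w)=x(\sigma w)$ of height $h-1$, for $\sigma\in U$.

A *window* of height $h$ is a pair $(u,h)$ with $|u|\le k-h$. It is a *bottom* window if $|u|=k-h$. Its *pattern under* $g:U_1^k\to U$ is $w\mapsto g(uw)$. Let $X_h(g)$ be the set of patterns under $g$ of all windows of height $h$. Let $W_h(g)\subseteq X_h(g)$ be the set of those that come from non-bottom windows.

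The first lemma is Theorem 1 in a form we can count with. It is also familiar from cover automata (Câmpeanu, Sântean, and Yu, 2001).

**Lemma 1.** *The least size of a machine with behavior $g$ on $U_1^k$ is $\sum_{h=1}^k(|X_h(g)|-|W_h(g)|)$. Such a machine can be built in polynomial time.*

*Proof.* For $|u|<k$ let $g_u$ be the pattern of $(u,k-|u|)$ under $g$. The sum counts the distinct patterns $g_u$ that are maximal under extension. Two distinct maximal patterns disagree on some string, so they need distinct states.

Conversely, take the maximal patterns as states and start at $g_\Lambda$. On input $\sigma$, let state $x$ emit $x(\sigma)$ and move to a maximal pattern extending $x_\sigma$, or to any state if $x$ has height one. By induction on $|u|<k$, the state reached by $u$ extends $g_u$. ∎

The algorithm reports failure if a string shorter than $k$ is omitted. Suppose none is. Then $W_h(g)$ is the same for all completions $g$, so it suffices to find one completion that minimizes every $|X_h(g)|$.

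We identify a window with the pattern that the sample gives it. The window $(u,h)$ has a *gap* at $w$ if $uw\in H$. Only bottom windows have gaps, and only at positions in $U^h$. Comparing only windows of equal height, call a window

- *intact* if it has no gap;
- *loose* if it is compatible with no intact window;
- *plain* if it is loose, and any two loose windows compatible with it are compatible with each other.

The algorithm continues as follows.

1. For each $h$, let $Y_h$ consist of the patterns of intact windows, together with every full pattern that is the union of two distinct compatible plain windows. Let $Z_h$ be the set of windows compatible with no member of $Y_h$.

2. Call a string $u$ with $|u|<k$ *covered* if its bottom window is not in $Z_{k-|u|}$. For each covered $u$ with no covered proper prefix, fill the gaps of that window from a compatible member of $Y_{k-|u|}$. Fill all remaining gaps with $0$. Let $g$ be the resulting completion.

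3. Form a set $I_h$ of windows. It contains one intact window for each intact pattern, one of the two plain windows producing each other member of $Y_h$, and all of $Z_h$.

4. If, for every $h$, the members of $I_h$ are pairwise incompatible and $|I_h|=|X_h(g)|$, output the machine of Lemma 1 for $g$. Otherwise report failure.

This takes polynomial time. Incompatible windows have different patterns under every completion, so any machine that is output is a smallest one. It remains to bound the probability of failure.

Group the windows of each height into *classes* by their patterns under $f$, and identify each class with its pattern. A class is *open* if it has no intact window. The *representatives* of a class are its first two windows in lexicographic order, or its only window if it has just one. The classes and their representatives do not depend on $H$. Call the sample *tame* if the following hold.

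**(T1)** No string shorter than $k$ is omitted.

**(T2)** Two distinct representatives of the same class have no gap at the same position.

**(T3)** Let $r$ be a representative of an open class $x$. Let $r$ be compatible with a window $v$ of a class $y\ne x$, where $v$ is intact or $y$ is open. If $r$ has a gap at a position where $x$ and $y$ differ, then $r$ is the only window of $x$, and $r$ is not loose.

**Lemma 2.** *The algorithm does not fail on a tame sample.*

*Proof.* Windows of the same class are compatible, so the class of a loose window is open. We make four observations.

(i) *If an open class has at least two windows, its representatives are loose.* An intact window compatible with a representative $r$ would lie in another class. Then $r$ would have a gap wherever the two classes differ, contrary to (T3). It follows that any class with a loose window has loose representatives.

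(ii) *Loose representatives are plain, and loose representatives of different classes are incompatible.* Let $r$ be a loose representative of $x$, and let $v$ be a loose window of a class $y\ne x$ that is compatible with $r$. By (T3), $r$ has no gap where $x$ and $y$ differ. Hence $v$ has gaps at all these positions. Thus every loose window compatible with $r$ is compatible with the full pattern $x$, and $r$ is plain. Also $v$ is not a representative, by (T3) with the roles exchanged.

(iii) *Compatible plain windows belong to the same class.* Let them be $u$ and $v$. Let $r$ and $r'$ be representatives of their classes, which are loose by (i). Since $u$ is plain, $r$ is compatible with $v$. Since $v$ is plain, $r$ is then compatible with $r'$. Now apply (ii).

(iv) *$Y_h$ consists exactly of the classes that have an intact window or at least two windows.* Every member of $Y_h$ is such a class, by (iii). Conversely, an open class with at least two windows is the union of its two representatives, by (T2), and these are plain by (i) and (ii).

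If a class has an intact window, or has two windows, the same is true of its children. So by (iv) the children of members of $Y_h$ lie in $Y_{h-1}$. Hence, for every covered string, the pattern of its bottom window under $g$ lies in the appropriate $Y_h$. Non-bottom windows are intact. Therefore $|X_h(g)|\le|Y_h|+|Z_h|$.

A member of $Z_h$ is loose, and by (iv) it is alone in its class. By (ii) it is plain. Thus $I_h$ consists of $|Y_h|+|Z_h|$ windows from different classes, each intact or plain. They are pairwise incompatible, by (iii) and the definition of looseness. So $|X_h(g)|\ge|I_h|$, and equality holds. ∎

The next lemma uses the edge-isoperimetric inequality for the cube: any set of $n$ binary vectors of the same length contains at most $n\log n$ ordered pairs at Hamming distance one (Harper, 1964; Hart, 1976).

**Lemma 3.** *For every $f$, the sample is tame except with probability $O(k^2Np^2)$.*

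*Proof.* Put $\theta=Np^2$. We may assume $\theta\le1$. If (T1) fails, some string of length $k-1$ has both its extensions in $H$. By (1), this has probability at most $\theta/2$. In estimating (T2) and (T3) we may therefore regard all strings shorter than $k$ as supplied.

Fix $h$, and put $\omega=2^h$ and $\nu=2N/\omega$. There are fewer than $\nu$ windows of height $h$, and $\nu\le N$. By (1), any $j$ specified gaps in these windows all occur with probability at most $p^j$. So (T2) fails at this height with probability at most $\nu\omega p^2=2\theta$.

For (T3) we need consider only pairs of classes that differ nowhere outside $U^h$. Let $D_j$ be the number of such ordered pairs at distance $j$, for $j=1,2,3$. Let $D_4$ count those at distance at least four. Then

$$D_1\le k\nu,\qquad D_2\le4(k+1)N,\qquad D_3\le(2N)^{3/2},\qquad D_4\le N^2.$$

The first bound is the isoperimetric inequality. For the second, fix $w\in U^h$ and adjoin to the classes their images under flipping position $w$. A pair $(x,y)$ at distance two that differs at $w$ gives, on flipping $x$ at $w$, a pair at distance one among these at most $2\nu$ vectors. There are at most $2\nu(k+1)$ such pairs for each of the $\omega$ choices of $w$. The third bound follows from $D_3\le\nu\min(\nu,\omega^3)\le(\nu\omega)^{3/2}$. The last is immediate.

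Consider now a violation of (T3) by $r,x,v,y$. There are three cases.

(i) *$x$ and $y$ differ only at $w$.* Then $r$ has a gap at $w$. If $x$ has another window, its other representative has a gap. If not, $r$ is loose, so $y$ is open and the first window of $y$ has a gap. Given $(x,y)$, there are at most two choices for $r$, two for the second window, and $\omega$ for the position of its gap. The total probability is at most $4\omega p^2D_1\le8k\theta$.

(ii) *The distance is at least two and $\omega p\le1/2$.* Fix $x,y,r$. Let $j$ be the smaller of the distance and four, and fix $j$ positions at which $x$ and $y$ differ. If $v$ is intact, all these are gaps of $r$, which has probability at most $p^j$.

Otherwise $y$ is open; say it has $t$ windows. Each of the $j$ positions is a gap of $r$ or of $v$, and each of the other $t-1$ windows of $y$ has a gap. Summing over $v$ bounds the probability by

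$$t(2p)^j(\omega p)^{t-1}\le(2p)^j.$$

The total is $O(D_2p^2+D_3p^3+D_4p^4)=O(k\theta+\theta^{3/2}+\theta^2)$.

(iii) *The distance is at least two and $\omega p>1/2$.* Now $\nu<4Np$. Two given windows whose classes are at distance at least two are compatible with probability at most $(2p)^2$. The total is at most $4\nu^2p^2\le64\theta^2$.

Each height contributes $O(k\theta)$, and there are $k$ heights. ∎

Lemmas 2 and 3 complete the proof of Theorem 3. ∎

Since $p\le e^{-m/N}$, we obtain

**Corollary 1.** *If $m\ge N(\frac12\ln N+\ln k+s)$, then for every target a smallest consistent machine is found in polynomial time with probability at least $1-Ce^{-2s}$.*

## 4. Inference Below the Threshold

We now show that the quantity $Np^2$ in Theorem 3 is a real obstacle. Once it is large, random omissions leave room for a vertex cover instance of nearly that size, or of size nearly $1/p$ if this is smaller.

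**Theorem 4.** *Fix $\delta,\gamma>0$. Let $m=m(k)$ be computable in time polynomial in $N$, with $\delta N\ln N\le m\le N\ln N$, and put*

$$n(k)=\min\left(\frac{Np^2}{k^2},\ \frac1{pk^4}\right).$$

*Suppose that an algorithm, possibly randomized, runs in time $T(k)$ and, for every target, outputs a smallest machine agreeing with $S(f,H)$ with probability at least $\gamma$. Then there is a constant $\kappa>0$ such that, for large $k$, vertex cover on graphs with at most $\kappa n(k)$ vertices and at most $\kappa n(k)$ edges can be decided with one-sided bounded error in time $O(T(k))+N^{O(1)}$.*

Unlike a worst-case reduction, ours must choose the target without knowing which strings will be omitted. For each edge we provide about $k/p$ nearly identical subtrees, each with about $k/p$ leaves, so that useful omissions are sure to occur somewhere among them. This costs about $p^{-2}$ leaves per edge, which accounts for the threshold. Many other omissions also save states, and the proof counts these savings exactly.

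*Proof of Theorem 4.* Choose an integer $t\ge1$ with $2^t\delta\ge2$, and let $\kappa=2^{-t-6}$. Let $G$ be a simple graph of the permitted size with at least one edge. Let $n=2^a$ be the least power of two that bounds its numbers of vertices and edges. Name the vertices, and separately the edges, by strings in $U^a$. Denote the ends of an edge $e$ by $e_0$ and $e_1$.

Put $b=\lceil\log(k/p)\rceil$. Since $n\le2^{-t-5}n(k)$, for large $k$ we have

$$k\le2^bp<2k,\qquad np\le k^{-4},\qquad a+t+2\le b,\qquad a+2b+t+3\le k.\tag{3}$$

Set $r=k-t-a-2b$ and $s=k-a-2b-2$, so that $r\ge3$ and $s\ge1$. For vertices $v$, edges $e$, and strings $i\in U^{b+1}$, define

$$P(v)=\{v0,v1\},\qquad Q(e)=0\cdot P(e_0)\ \cup\ 1\cdot P(e_1),\qquad [e,i]=1^s\,e\,i.$$

We call the strings $[e,i]$ *edge strings*. The target $f$ is the characteristic function of $L=L_0\cup L_1$, where

$$L_0=\bigcup_{v}\ \bigcup_{j\in U^b}0^r\,v\,j\cdot\big(P(v)\cup\{j\}\big),\qquad L_1=\bigcup_{e}\ \bigcup_{i\in U^{b+1}}[e,i]\cdot\big(Q(e)\cup\{i\}\big).$$

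Call the words of $L$ that come from $P(v)$ or $Q(e)$ *tags*. The other words of $L_0$ have length $k-t$, and the other words of $L_1$ have length $k$. In each part, the tags are shorter than the other words by $b-a-1\ge t+1$.

The *residual* of a string $u$ in a language is the set of nonempty $w$ such that $uw$ is in the language. Residuals are taken in $L$ unless we say otherwise. The purpose of $L_0$ is to force a state for each set $P(v)\cup\{j\}$. A state for $P(v)$ itself will be optional, and will stand for putting $v$ in the cover.

For each edge $e$, let $\Gamma_e$ be the directed graph on $U^{b+1}$ with an arc $i\to i'$ whenever $[e,i]\,i'\in H$. Loops are allowed and count as arcs. We call its vertices *points*. Say that $H$ is *generic* if the following hold.

**(G1)** No string of length at most $k-t$ is omitted.

**(G2)** Every $\Gamma_e$ has a loop. For every $e$, every point $i$, and every $\sigma\in U$, there is an arc in $\Gamma_e$ from $i$ to a different point beginning with $\sigma$.

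**(G3)** No set of at most three points of any $\Gamma_e$ spans more arcs than it has points.

**(G4)** For any two distinct $j,j'\in U^b$, there is at most one choice of $(e,\sigma)$ for which $\sigma j$ and $\sigma j'$ are joined in both directions in $\Gamma_e$.

**(G5)** For every $e$ and any two distinct $\pi,\pi'\in U^b$, at least one of the four words $w=\sigma\pi\sigma,\ \sigma\pi'\sigma$ with $\sigma\in U$ has both $1^se\pi w\notin H$ and $1^se\pi'w\notin H$.

**Lemma 4.** *$H$ is generic with probability $1-O(1/k)$.*

*Proof.* We use (1), (2), (3), and $p\le N^{-\delta}$. The failure probabilities of the five conditions are at most, respectively,

$$Np^{2^t}\le1/N,$$

$$2N(1-p)^{2^b-1}\le2Ne^{1-k},$$

$$O\big(n(2^{2b}p^3+2^{3b}p^4)\big)=O(npk^3),$$

$$(2n)^2\,2^{2b}p^4=O(n^2p^2k^2),$$

$$n\,2^{2b}(2p)^4=O(np^2k^2).$$

Each is $O(1/k)$. ∎

Assume from now on that $H$ is generic. The *frame* consists of the string $01$, the strings that begin with $0$ and have nonempty residual, and the proper prefixes of edge strings. Note that $01$ has empty residual. Let $K$ be the number of distinct residuals of strings beginning with $0$, plus the number of proper prefixes of edge strings.

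**Lemma 5.** *In any machine that agrees with the sample, the frame reaches at least $K$ states. No edge string reaches any of these states, and edge strings of different edges reach different states.*

*Proof.* Let $u\ne01$ be a frame string or an edge string. Let $B(u)$ be the set of shortest words in its residual, and let $\ell(u)$ be their length. The lengths of the words of $L$ give

$$|u|+\ell(u)\le k-t,\qquad \ell(u)\le k-t-2.$$

By (G1), $B(u)$ is therefore the set of shortest words on which the state reached by $u$ has output $1$. The state reached by $01$ has output $0$ on all words of length at most $k-t-2$, so no such $u$ reaches it.

The strings $u$ are of three types.

(α) *Proper prefixes of tags of $L_0$, including $\Lambda$.* Here $|B(u)|\ge2$. If $\ell(u)\ge a+2$, then $B(u)$ is closed under changing the $(a+2)$nd letter from the end, which is the last letter of $j$.

(β) *Other proper prefixes of words of $L_0$.* Here the residual is a single word.

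(γ) *Nonempty prefixes of edge strings.* Here $|B(u)|\ge2$ and $\ell(u)\ge a+2$. Changing the $(a+2)$nd letter from the end takes every word of $B(u)$ out of $B(u)$, because $e_0\ne e_1$.

Suppose distinct $u$ and $u'$ reach the same state. Then $B(u)=B(u')$, so they are of the same type. In type (β) their residuals are equal. In type (α) they have equal lengths, so both begin with $0$. Every word in either residual is then tested from both strings, by (G1), and again the residuals are equal.

In type (γ) they also have equal lengths. The set $B(u)$ determines the ends of every edge whose edge strings extend $u$, and $G$ is simple. Hence $u=1^sey$ and $u'=1^sey'$ for one edge $e$ and some $y\ne y'$. If $|y|\le b$, extend both by the same suffix to $1^se\pi$ and $1^se\pi'$ with $\pi,\pi'\in U^b$. These reach the same state. But their residuals differ on all four words in (G5), and one of these words is tested from both, a contradiction. So $u$ and $u'$ are edge strings of the same edge. ∎

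Call a point of $\Gamma_e$ *ordinary* if it has no loop. A *couple* is a set of two ordinary points joined in both directions. By (G3), the couples in $\Gamma_e$ are disjoint. A couple is *split* if its two points begin with different letters. Summing over all edges, let $A$ be the number of ordinary points and $\mu$ the number of split couples.

**Lemma 6.** *The least size of a machine that agrees with the sample is $K+A-\mu+\tau(G)$.*

*Proof.* Let $V$ be a vertex cover. We alter $L$ on words of $H$ alone, by giving each edge string $[e,i]$ a residual in place of $Q(e)\cup\{i\}$, as follows.

(i) For a split couple $\{i,i'\}$, give both $[e,i]$ and $[e,i']$ the residual $Q(e)\cup\{i,i'\}$.

(ii) For a point $i_0$ with a loop, choose $\sigma$ with $e_{1-\sigma}\in V$. By (G2), choose an arc $i_0\to i$, where $i\ne i_0$ begins with $\sigma$. By (G3), $i$ is ordinary and belongs to no couple. Give both $[e,i_0]$ and $[e,i]$ the residual $Q(e)\cup\{i\}$.

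(iii) For each remaining ordinary point $i$, choose an arc $i\to i'$, where $i$ and $i'$ begin with different letters. Give $[e,i]$ the residual $Q(e)\cup\{i,i'\}$.

Every change is at an arc of $\Gamma_e$, so the new language $L'$ is consistent with the sample. Its distinct residuals are the states of a machine in the usual way, and we count them.

The strings beginning with $0$ and the proper prefixes of edge strings contribute at most $K$, including the empty residual. The edge strings contribute at most $A-\mu$. A one-letter extension of an edge string has residual either $P(v)\cup\{j\}$, which is the residual of $0^rvj$, or $P(v)$ with $v\in V$. Reading a further letter $\sigma$ from $P(v)$ gives the same residual as reading it from $P(v)\cup\{j\}$, for any $j$ beginning with $1-\sigma$. All other strings have residuals already counted. The machine thus has at most $K+A-\mu+|V|$ states.

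Conversely, fix a machine that agrees with the sample. Suppose that $[e,i]$ and $[e,i']$, with $i\ne i'$, reach the same state. Their residuals differ on the word $i$, so there is a loop at $i$ or an arc $i'\to i$. The same holds with $i$ and $i'$ exchanged. In particular, two ordinary points share a state only if they form a couple.

Let $\mu'$ be the number of non-split couples that share a state. For each edge $e$ choose a point with a loop. Let $E'$ be the set of edges whose chosen point shares a state with no ordinary point. By Lemma 5, the frame and the edge strings reach at least

$$K+A-\mu-\mu'+|E'|\tag{4}$$

states.

We now find further states. Say that a state *shows* $R\subseteq U_1^b$ if $R$ is exactly the set of words in $U_1^b$ on which it has output $1$. Suppose two points of $\Gamma_e$ share a state $q$ and have no common out-neighbor. Then every word of length $b+1$, with all its prefixes, is tested from one of the two edge strings. So the sample determines the outputs of $q$ on all of $U_1^{b+1}$. We use this in two situations.

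First, let a non-split couple $\{\sigma j,\sigma j'\}$ of $\Gamma_e$ share a state $q$. By (G3) its points have no common out-neighbor, and neither has a loop. Thus, within $U_1^{b+1}$, the state $q$ has output $1$ exactly on $Q(e)\cup\{\sigma j,\sigma j'\}$. The $\sigma$-successor of $q$ shows $P(e_\sigma)\cup\{j,j'\}$. By (G4), we obtain $\mu'$ different states in this way.

Second, let $e\notin E'$, and let its chosen point $i_0$ share a state $q$ with an ordinary point $i=\sigma j$. Then there is an arc $i_0\to i$. By (G3), $i_0$ and $i$ have no common out-neighbor. In particular there is no arc $i\to i_0$. So both words $i$ and $i_0$ are tested from $[e,i]$, and within $U_1^{b+1}$ the state $q$ has output $1$ exactly on $Q(e)\cup\{i\}$. The $(1-\sigma)$-successor of $q$ shows $P(e_{1-\sigma})$.

Let $V$ be the set of vertices $v$ such that some state shows $P(v)$. We have just seen that $V$ covers every edge outside $E'$. Hence $|V|+|E'|\ge\tau(G)$.

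We have found $\mu'+|V|$ states that show different sets. Each of these sets has some $P(v)$ as its set of shortest words, and contains either zero or two words of length $b$. Suppose a frame string or edge string $u$ reached one of these states. By the proof of Lemma 5, $u\ne01$ and $B(u)=P(v)$. Then $u$ is of type (α) and has the form $0^rvj$. By (G1) its state shows $P(v)\cup\{j\}$, which has exactly one word of length $b$. This is a contradiction.

These states are therefore additional to (4), and the machine has size at least

$$K+A-\mu+|E'|+|V|\ \ge\ K+A-\mu+\tau(G).$$

∎

To decide whether $\tau(G)\le\tau_0$, construct $f$, draw the $m$ words, and run the assumed algorithm on $S(f,H)$. Accept if $H$ is generic and the algorithm returns a machine that agrees with the sample and has size at most $K+A-\mu+\tau_0$. Genericity, agreement, and the numbers $K,A,\mu$ can all be computed in time $N^{O(1)}$.

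By Lemma 6 we never accept when $\tau(G)>\tau_0$. By Lemmas 4 and 6 we accept with probability at least $\gamma-O(1/k)$ when $\tau(G)\le\tau_0$. A constant number of repetitions completes the proof of Theorem 4. ∎

Say that an algorithm *succeeds* if, for some fixed $\gamma>0$, it outputs a smallest consistent machine with probability at least $\gamma$ for every target and all large $k$.

**Corollary 2.** *Let $m(k)$ be computable in time polynomial in $N$.*

*(a) Let $m=(c+o(1))N\ln N$ with $0<c<1/2$. No polynomial time algorithm succeeds, unless $NP=RP$. Under the randomized exponential time hypothesis, no algorithm succeeds in time $2^{N^\beta}$ for any fixed $\beta<\min(c,1-2c)$.*

*(b) Let $\delta N\ln N\le m\le N(\frac12\ln N-\frac32\ln k-s(k))$, where $\delta>0$ is fixed and $s(k)\to\infty$. Under the randomized exponential time hypothesis, no polynomial time algorithm succeeds.*

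*Proof.* Given a graph with at most $n$ vertices and $n$ edges, apply Theorem 4 with the least sufficiently large $k$ such that $\kappa n(k)\ge n$.

In (a) we have $n(k)=N^{\min(c,1-2c)+o(1)}$. So $N$ is polynomial in $n$, and $N^\beta=o(n)$.

In (b) we have $Np^2\ge(1-o(1))k^3e^{2s(k)}$ and $1/p\ge N^\delta$. Thus $n(k)/k\to\infty$, so $k=o(n)$ and $N^{O(1)}=2^{o(n)}$. ∎

## 5. Remarks and Conclusions

The only probabilistic facts used are (1) and (2). The same threshold, $p=N^{-1/2+o(1)}$, therefore holds when each word of length $k$ is lost independently with probability $p$. The proof of Theorem 4 is also unchanged if every string shorter than $k$ is added to the sample, so the hardness comes from omissions at length $k$ alone. We have relied throughout on the sample being closed under prefixes, as records of experiments are. Theorem 3 makes no claim about samples from which strings of all lengths are deleted independently.

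The threshold is not determined here to within $O(N)$ experiments. Corollaries 1 and 2 leave open the values of $m$ between about $N(\frac12\ln N-\frac32\ln\ln N)$ and $N(\frac12\ln N+\ln\ln N)$. For $1/3\le c<1/2$, it would be interesting to know whether the exponent $1-2c$ in Corollary 2 is attained by an algorithm. Trying all completions gives only the exponent $1-c$.

Theorem 2 shows that, in the worst case, almost no loss of density can be tolerated. For random experiments, density does govern the complexity of exact minimum inference, and the second half of the experiments needed for a complete sample can essentially be dispensed with.
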